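\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{\textbf{Contextual Linear Bandits under Noisy and Missing Log-Concave Features:\\ Minimax Regret for Few Arms at Polynomial Horizons}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider contextual linear bandits in which each of $d$ features is perturbed by well-conditioned Gaussian noise and then revealed with probability $p\ge 1/d$. Regret is measured against the Bayesian oracle. For Gaussian features, regret $\tilde O(\mathrm{poly}(d,1/p)\sqrt T)$ is known. We allow any unknown log-concave feature law with bounded mean and covariance, and determine the minimax regret up to logarithmic factors for every fixed number of arms and every horizon polynomial in $d$. For each fixed $j\ge1$ it is
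\[
\sqrt{d^{\,j}T}+T\,p^{(j+1)/2}\qquad\text{when }(d/p)^j\le T\le (d/p)^{j+1},
\]
and a polynomial-time algorithm attains it. For $p=d^{-\alpha}$, the exponent of $T$ over polynomial horizons is therefore $(2+\alpha)/(2+2\alpha)$ instead of $1/2$. The main tool is a dimension-free expansion of the oracle. If the complete features satisfy a conditional Efron--Stein inequality, then inclusion--exclusion over predictors that use at most $j$ entries recovers the Bayes predictor with error $O(p^{(j+1)/2})$.
\end{abstract}

\section{INTRODUCTION}

In a bandit problem, an agent repeatedly chooses an arm and sees the reward of that arm alone. In a contextual linear bandit, every arm comes with a feature vector in $\RR^d$, and its mean reward is an unknown linear function of that vector. With exact features, regret $\tilde O(d\sqrt T)$ is achievable whatever their distribution \citep{abbasi}.

The distribution matters once the features are noisy and incomplete. The best possible rule then ranks the arms by the conditional mean of the reward given what was observed. \citet{kim} call this rule the Bayesian oracle. They compute it for Gaussian features, Gaussian noise and entries revealed independently with probability $p$. With $K$ arms they obtain regret
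\begin{equation}\label{eq:kim}
\tilde O\Big(d\sqrt T+\frac{d^2}{p^{3/2}}\sqrt{\frac TK}+\frac{d}{p^4K}\Big).
\end{equation}
They leave two questions open: non-Gaussian distributions, and lower bounds.

In this paper we answer both questions for log-concave features, when $K$ is fixed and $T$ is polynomial in $d$. This class contains the Gaussian, Laplace and exponential laws and the uniform law on any convex body. We keep the scaling of \citet{kim}, in which feature vectors may have norm of order $\sqrt d$. The oracle now consists of $2^d$ nonlinear functions, one for each pattern of observed entries. We show that random missingness orders its structure: interactions among $k$ entries have size about $p^{k/2}$ and are described by about $d^k$ parameters. An optimal agent learns them one order at a time.

\noindent{\bf Related work.}
The first version of the paper of Kim et al.\ \citep{yun} proposed a linear rule for non-Gaussian features and evaluated it experimentally. \citet{kirschner} assume that the context distribution is given to the agent. \citet{park} and \citet{jose} analyze Thompson sampling in parametric observation models. \citet{jang} treat sparse linear bandits with missing covariates, and \citet{yan} use a pretrained imputation model. \citet{dasarathy} study Bernoulli missingness and prove a lower bound against an oracle that sees the complete features. None of these works gives the minimax cost of learning the Bayesian oracle of an unknown log-concave law.

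In supervised learning with missing values, \citet{lemorvan} approximate the Gaussian Bayes predictor by a Neumann series, and \citet{ayme} study predictors that are linear on each pattern. \citet{bizeul} study Lipschitz regression with fully observed log-concave covariates. For Gaussian covariates they find that the minimax risk from $n$ samples is of order $\log d/\log n$ over a wide range of $n$. As in their work, our lower bound exploits the number of polynomials of a given degree. Here the hard function must also arise from a log-concave law and a linear reward.

For independent coordinates, our expansion is the classical decomposition of \citet{hoeffding} and \citet{efron}. \citet{stone} extends that decomposition to densities bounded above and below. \citet{gur} and \citet{bafna} develop inclusion--exclusion decompositions on high-dimensional expanders, where correlations are very small in terms of the number of coordinates. We assume instead approximate tensorization of variance \citep[see][]{caputo} with an arbitrary constant, and our bounds do not depend on the dimension. Iterating this inequality is a discrete counterpart of iterating the Poincar\'e inequality along Appell polynomials; see \citet{bala} for recent use of those polynomials. The exploration rule and the regression method in our algorithm are standard \citep{abe,foster,vovk,azoury}.

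\noindent{\bf Notation.}
We write $[d]=\{1,\dots,d\}$, and $w_A$ for the subvector of $w$ indexed by $A$. The Euclidean norm is $|\cdot|$, and $\|X\|=(\E X^2)^{1/2}$ for a random variable $X$. A law is strongly log-concave if it has a density $e^{-V}$ with $V(z)-|z|^2/2$ convex. Positive constants $c,C$ may change between lines. The notation $\tilde O$ hides a factor $C(\log dKT)^C$.

\section{PROBLEM STATEMENT}\label{sec:prob}

There are $K\ge2$ arms and $d\ge2$ features. At time $t\in[T]$, arm $a$ has a true feature $z_{a,t}$, a noise vector $\varepsilon_{a,t}$ and a mask $m_{a,t}$. These are independent, and are i.i.d.\ across arms and times. We assume the following.
\begin{itemize}
\item The law of $z$ is log-concave, with $|\E z|\le1$ and $\Cov(z)\preceq I_d$.
\item The noise is $\varepsilon\sim\mathcal N(0,\Sigma_n)$, with $\sigma^2I_d\preceq\Sigma_n\preceq I_d$ for a constant $\sigma\in(0,1]$.
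\item The entries of $m$ are independent Bernoulli variables with mean $p\in[1/d,1]$.
\end{itemize}
Put $w=z+\varepsilon$ and $S=\{i:m_i=1\}$. The agent sees the entrywise product $x_{a,t}=w_{a,t}\circ m_{a,t}$ for every arm. Almost surely, seeing $x$ is the same as seeing $(S,w_S)$. The agent selects $a_t$ and receives $y_t=z_{a_t,t}^\top\theta^\star+\eta_t$, where $|\theta^\star|\le1$ and $\eta_t$ is independent, centered, $1$-sub-Gaussian noise. It knows $d,K,p,T,\sigma$. It does not know $\theta^\star$, $\Sigma_n$ or the law of $z$.

\noindent{\bf Objective function.}
Let $Y=z^\top\theta^\star$ and $f(x)=\E[Y\mid x]$. The Bayesian oracle plays an arm that maximizes $f(x_{a,t})$, so the regret is
\[
R(T)=\sum_{t=1}^T\E\Big[\max_a f(x_{a,t})-f(x_{a_t,t})\Big].
\]
The minimax regret $R^\star(T)$ is the infimum over policies of the supremum of $R(T)$ over all instances above.

\noindent{\bf Challenges.}
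Means and covariances no longer determine the oracle. For a toy example, take $d=3$, $\theta^\star=e_1$ and $\Sigma_n=I_3$. Let $z$ have density $1+\rho\sin z_1\sin z_2\sin z_3$ with respect to $\mathcal N(0,I_3)$. For small $\rho$ this law is log-concave, and any two coordinates are independent standard Gaussians. If $S=\{2,3\}$, the Gaussian formula gives the score $0$, whereas
\[
f(x)=\rho\, e^{-1}\sin(x_2/2)\sin(x_3/2).
\]
In dimension $d$, such interactions can occur among any number of coordinates. An arm reveals about $pd$ entries, which may be polynomially many, so the same pattern need never be seen twice. The entries are also dependent. The interaction terms are therefore not orthogonal, and adding their norms would lose powers of $d$.

\noindent{\bf Contribution.}
Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $K\ge2$, $\sigma\in(0,1]$ and an integer $j\ge0$. There are $c,C>0$, depending only on $K,\sigma,j$, such that for all $d\ge C$, $p\in[1/d,1]$ and $(d/p)^j\le T\le(d/p)^{j+1}$,
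\[
c\,\Phi\le R^\star(T)\le C(\log d)^C\,\Phi,\qquad
\Phi=\begin{cases}T\sqrt p,& j=0,\\ \sqrt{d^{\,j}T}+Tp^{(j+1)/2},& j\ge1.\end{cases}
\]
The upper bound is attained in time polynomial in $d$ and $T$. The lower bound holds even for strongly log-concave features, with $\theta^\star$ and $\Sigma_n=I_d$ known.
\end{theorem}

For small $p$ the regret thus alternates between $\sqrt T$ growth and linear growth. It grows like $\sqrt T$ while interactions of order $j$ are being refined. It then grows linearly until those of order $j+1$ become detectable. For $p=d^{-\alpha}$ with $\alpha\in[0,1]$, we have $\Phi\le 2T^{(2+\alpha)/(2+2\alpha)}$, with equality up to a factor $2$ at $T=(d/p)^j$ for every $j\ge1$. Hence no bound of the form $\mathrm{poly}(d)\,T^{\gamma}$ with $\gamma<(2+\alpha)/(2+2\alpha)$ can hold. In particular, \eqref{eq:kim} does not extend to log-concave features.

\section{WARM-UP: INDEPENDENT COORDINATES}\label{sec:warm}

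\noindent{\bf Bayesian oracle strategy.}
Write $E_A=\E[\,\cdot\mid w_A]$ and $\Delta_U=\sum_{A\subseteq U}(-1)^{|U\setminus A|}E_A$. By M\"obius inversion, $f(x)=E_SY=\sum_{U\subseteq S}\Delta_UY$. We define the \emph{oracle of order $j$} by
\begin{equation}\label{eq:fj}
f_j(x)=\sum_{U\subseteq S,\ |U|\le j}\Delta_UY .
\end{equation}
It uses only the Bayes predictors $E_AY$ with $|A|\le j$. These definitions make sense for any random vector $w$ and any square-integrable $Y$, with the mask independent of $(w,Y)$. The next fact is classical.

\begin{proposition}\label{prop:ind}
If $w$ has independent coordinates, then $\|f-f_j\|\le p^{(j+1)/2}\|Y\|$.
\end{proposition}
\begin{proof}
Under independence, the $\Delta_U$ are projections onto mutually orthogonal subspaces \citep{efron}. Since $\PP(U\subseteq S)=p^{|U|}$, we get $\|f-f_j\|^2=\sum_{|U|>j}p^{|U|}\|\Delta_UY\|^2\le p^{j+1}\|Y\|^2$.
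\end{proof}

\section{LOG-CONCAVE FEATURES WITH MISSING ENTRIES}\label{sec:main}

\noindent{\bf Bayesian oracle strategy.}
With dependent coordinates, the operators $E_A$ need not commute and the $\Delta_U$ need not be projections. The conclusion of Proposition~\ref{prop:ind} nevertheless survives under the following condition. For $\kappa\ge1$, we say that $w$ \emph{tensorizes with constant $\kappa$ to order $j$} if
\begin{equation}\label{eq:AT}
\|F-E_BF\|^2\le\kappa\sum_{i\notin B}\|F-E_{[d]\setminus\{i\}}F\|^2
\end{equation}
for every $B\subseteq[d]$ with $|B|\le j$ and every square-integrable function $F$ of $w$. For independent coordinates this is the Efron--Stein inequality, with $\kappa=1$.

\begin{theorem}\label{thm:exp}
For every $j\ge0$ there is a constant $C_j$ with the following property. If $w$ tensorizes with constant $\kappa$ to order $j$, then for every square-integrable $Y$ and every $p\in(0,1]$,
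\[
\|f-f_j\|\le(2\kappa)^{C_j}\,p^{(j+1)/2}\,\|Y\| .
\]
\end{theorem}

The dimension does not appear, and $pd$ may be arbitrarily large. The hypothesis conditions on only $j$ coordinates, although $f$ conditions on about $pd$ of them. The power of $p$ is optimal, as a product of $j+1$ independent centered coordinates shows.

\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:exp}. We expand $g=f-f_j$ as $\sum_AF_A(w)\prod_{i\in A}(m_i-p)$. This expansion is orthogonal because the mask has independent entries. Since $g$ can depend on $w_i$ only when $m_i=1$, inequality \eqref{eq:AT} bounds $F_A-E_AF_A$ by $p$ times the coefficients one level higher. The tower property expresses $E_AF_A$ through the coefficients at lower levels, up to a small error. A Bessel-type inequality lets us sum these relations over $A$ with no loss in $d$. Each level then gains a factor $p$ over the next, and the identity $\|g\|^2=\E[g\,(Y-f_j)]$ closes the estimate.
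\end{proof}

\noindent{\bf Algorithm and regret analysis.}
Fix $j\ge1$. With sufficiently large constants $C_1,C_2,C_3$ depending on $j$ and $\sigma$, set
\[
L=C_1\log(dKT),\quad M=\lceil C_2L^3\rceil,\quad \lambda=e^{-C_3L},\quad
\gamma=\sqrt{\frac{KT}{d^{\,j}+KTp^{j+1}}}.
\]
Let $P_r$ be the Chebyshev polynomial of degree $r$, with its argument clipped to $[-1,1]$. The vector $\phi(x)$ has the entries
\[
\prod_{i\in U}m_i\,P_{r_i}\Big(\frac{x_i}{2L}\Big),\qquad |U|\le j,\quad r\in\{0,\dots,M\}^U .
\]
Its dimension is $q\le(1+d(M+1))^j=\tilde O(d^{\,j})$. Algorithm~\ref{alg} runs inverse gap weighting with the Vovk--Azoury--Warmuth forecaster on these features.

\begin{algorithm}[h]
\caption{Bandits on Interaction Features of Order $j$}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Initialize:} $V\leftarrow\lambda I_q$, $Z\leftarrow0\in\RR^q$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE For each arm, set $\phi_a\leftarrow\phi(x_{a,t})$ and $\widehat y_{a,t}\leftarrow\phi_a^\top(V+\phi_a\phi_a^\top)^{-1}Z$.
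\STATE Choose $b\in\arg\max_a\widehat y_{a,t}$.
\STATE Set $\pi_a\leftarrow1/(K+\gamma(\widehat y_{b,t}-\widehat y_{a,t}))$ for $a\ne b$, and $\pi_b\leftarrow1-\sum_{a\ne b}\pi_a$.
\STATE Draw $a_t\sim\pi$ and observe $y_t$.
\STATE $V\leftarrow V+\phi_{a_t}\phi_{a_t}^\top$, $Z\leftarrow Z+y_t\phi_{a_t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:up}
Fix $j\ge1$ and $\sigma$. On every instance of Section~\ref{sec:prob}, Algorithm~\ref{alg} has regret
\[
R(T)=\tilde O\Big(\sqrt{Kd^{\,j}T}+KTp^{(j+1)/2}\Big).
\]
Moreover, every policy has $R(T)=\tilde O(T\sqrt{Kp})$. The hidden constants depend only on $j$ and $\sigma$.
\end{theorem}

The first term is the cost of estimating $f_j$, and the second is the cost of replacing $f$ by $f_j$. The proof is in Appendix~\ref{app:up}. It shows that, after a negligible truncation, every noisy log-concave vector in our model tensorizes with a polylogarithmic constant.

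\noindent{\bf Tightness of the regret bound.}
Each interaction order gives its own lower bound.

\begin{theorem}\label{thm:low}
Fix $k\ge1$. There are $c,C>0$, depending only on $k$, such that for all $K\ge2$, $d\ge CK^{2/k}$, $p\in[1/d,1]$ and $T\ge1$,
\[
R^\star(T)\ge cT\max\Big\{(1-p)^K\delta,\ \frac{\delta^2}{\sqrt{\log K}}\Big\},
\qquad \delta=\min\Big\{p^{k/2},\sqrt{\frac{d^k}{K^3T}}\Big\}.
\]
The hard instances have strongly log-concave features, $\theta^\star=e_1$ and $\Sigma_n=I_d$.
\end{theorem}

The proof, in Appendix~\ref{app:low}, replaces the single interaction of the toy example by a random tensor of order $k$. In \eqref{eq:kim}, polynomially many arms remove the cost of learning the feature law. Theorem~\ref{thm:low} shows that this can fail here. If $p$ and $\beta$ are fixed and $K,T\le d^\beta$, then any fixed $k>4\beta$ gives $R^\star(T)\ge cT/\sqrt{\log K}$ for large $d$.

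\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:up}, since $\log(dKT)\le C\log d$. For the lower bound we apply Theorem~\ref{thm:low}. With $k=j+1$, the condition $T\le(d/p)^{j+1}$ gives $\delta\ge cp^{(j+1)/2}$. With $k=j\ge1$, the condition $T\ge(d/p)^j$ gives $\delta\ge c\sqrt{d^{\,j}/T}$. If $p\le1/2$, then $(1-p)^K\ge2^{-K}$, and these bounds give $R^\star(T)\ge c\Phi$. If $p>1/2$, then $k=j+1$ gives $\delta\ge c$, so $R^\star(T)\ge cT\ge c\Phi/2$.
\end{proof}

\noindent{\bf Algorithm efficiency.}
With rank-one updates of $V^{-1}$, a round takes $O(Kq^2)$ arithmetic operations. In Theorem~\ref{thm:main} we have $d^{\,j}\le T$, so the whole run takes $\tilde O(T^3)$ operations. For $j=0$, any policy suffices.

\section{DISCUSSION ON EXTENSIONS}

Theorem~\ref{thm:exp} uses neither the linearity of the reward nor the Gaussian noise. This gives two extensions of the upper bound.

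First, Theorem~\ref{thm:up} remains true if $Y$ is any measurable function of $z$ with values in $[-1,1]$. Its proof uses linearity only to truncate $Y$, which is then unnecessary.

Second, suppose that $w$ takes values in $\{1,\dots,M\}^d$ and tensorizes with constant $\kappa$ to order $j$, and that $|Y|\le1$. Replace the Chebyshev polynomials by the indicators of the $M$ values. Then $f_j$ is exactly linear in $\phi$. For fixed $M$ and $\kappa$, the last step of Appendix~\ref{app:up} gives the regret bound of Theorem~\ref{thm:up}.

\section{CONCLUSION}

We determined the cost of competing with the Bayesian oracle for noisy and missing log-concave features, up to logarithmic factors, for a fixed number of arms and polynomial horizons. The cost is set by a hierarchy of interactions, and order $j$ becomes learnable at horizon $(d/p)^j$.

{\bf Limitation:} Our bounds do not match in their dependence on a growing number of arms. The constants depend on $j$, so we do not determine the regret at superpolynomial horizons. We assume that entries are missing independently, and for log-concave features we need $\Sigma_n\succeq\sigma^2I_d$. \citet{kim} need only that $\Cov(z)+\Sigma_n$ be well conditioned.

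\appendix
\section{APPENDIX}

\subsection{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

Normalize $\|Y\|=1$. In this subsection, $\lesssim$ hides a factor $(2\kappa)^C$ with $C$ depending only on $j$. For disjoint sets $B,U$, define
\[
\Delta_U^B=\sum_{D\subseteq U}(-1)^{|U\setminus D|}E_{B\cup D}.
\]
This operator is self-adjoint, and its values are functions of $w_{B\cup U}$. We have $\Delta_\emptyset^B=E_B$. For $i\in U$,
\begin{equation}\label{eq:delta}
E_B\Delta_U^B=0,\qquad \Delta_U^B=\Delta_{U\setminus\{i\}}^{B\cup\{i\}}-\Delta_{U\setminus\{i\}}^B .
\end{equation}
We use \eqref{eq:AT} in the following form. Let $|B|\le j$, and let $F$ and $F^{(i)}$, $i\notin B$, be functions of $w$ such that $F-F^{(i)}$ does not depend on $w_i$. Then
\begin{equation}\label{eq:AT2}
\|F-E_BF\|^2\le\kappa\sum_{i\notin B}\|F^{(i)}\|^2 .
\end{equation}
For a family $F=(F_A)_{A\subseteq[d]}$ of random variables, put $|F|_l=(\sum_{|A|=l}\|F_A\|^2)^{1/2}$.

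The first lemma replaces Bessel's inequality.

\begin{lemma}\label{lem:bessel}
If $|B|+r\le j$, then every square-integrable $X$ satisfies
\[
\sum_{U\cap B=\emptyset,\ |U|=r}\|\Delta_U^BX\|^2\le(4\kappa)^rr!\,\|X\|^2 .
\]
Consequently, for $b\le l\le j$ and any family $F$, the family $G_A=\sum_{B\subseteq A,\,|B|=b}\Delta^B_{A\setminus B}F_B$ satisfies $|G|_l\lesssim|F|_b$.
\end{lemma}
\begin{proof}
By duality it suffices to show, for arbitrary square-integrable $X_U$, that
\[
\Big\|\sum_U\Delta_U^BX_U\Big\|^2\le(4\kappa)^rr!\sum_U\|X_U\|^2 .
\]
We use induction on $r$, simultaneously for all admissible $B$. The case $r=0$ holds because $E_B$ is a contraction. For $r\ge1$, let $W=\sum_U\Delta_U^BX_U$ and $W^{(i)}=\sum_{U\ni i}\Delta_U^BX_U$ for $i\notin B$. Then $E_BW=0$, and $W-W^{(i)}$ does not depend on $w_i$. By \eqref{eq:delta}, $W^{(i)}$ is a difference of two sums of the same type with $r-1$ in place of $r$. Their base sets are $B\cup\{i\}$ and $B$. Hence
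\[
\|W^{(i)}\|^2\le4(4\kappa)^{r-1}(r-1)!\sum_{U\ni i}\|X_U\|^2 .
\]
Apply \eqref{eq:AT2}; each $U$ is counted $r$ times. This proves the first claim. For the second, Cauchy--Schwarz gives $\|G_A\|^2\le2^l\sum_B\|\Delta^B_{A\setminus B}F_B\|^2$. Sum over $A$ and apply the first claim to each $F_B$.
\end{proof}

Next we expand in the mask. Consider a function $g=\sum_U\varphi_U(w_U)\prod_{i\in U}m_i$. Writing $m_i=p+(m_i-p)$ gives
\[
g=\sum_AF_A\prod_{i\in A}(m_i-p),\qquad F_A=\sum_{U\supseteq A}p^{|U\setminus A|}\varphi_U .
\]
We call $F$ the coefficient family of $g$. The mask is independent of $w$ and has independent entries, so
\begin{equation}\label{eq:parseval}
\|g\|^2=\sum_l\big(p(1-p)\big)^l\,|F|_l^2 .
\end{equation}
For $i\notin A$, the function $F_A-pF_{A\cup\{i\}}$ does not depend on $w_i$. Thus \eqref{eq:AT2} gives, for $l\le j$,
\begin{equation}\label{eq:fluct}
\sum_{|A|=l}\|F_A-E_AF_A\|^2\le\kappa(l+1)\,p^2\,|F|_{l+1}^2 .
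\end{equation}

Let $\psi_U=\Delta_UY$, and let $\Psi^r_A=\sum_{U\supseteq A,\,|U|=|A|+r}\psi_U$ for $r\ge0$. These do not depend on $p$. The coefficient family of $f$ is $\sum_rp^r\Psi^r$. The next lemma records the tower property in terms of this family.

\begin{lemma}\label{lem:tower}
For every $A$, the following holds as an identity of polynomials in $p$:
\begin{equation}\label{eq:tower}
\sum_{B\subseteq A}(1-p)^{|B|}\,\Delta^B_{A\setminus B}\sum_{r\ge0}p^r\Psi_B^r=\psi_A .
\end{equation}
\end{lemma}
\begin{proof}
Let $p\in(0,1)$ and $D\subseteq A$. By the tower property, $\E[f\mid D\subseteq S,\,w_D]=E_DY$. Given $D\subseteq S$, the product $\prod_{i\in B}(m_i-p)$ has mean $(1-p)^{|B|}$ if $B\subseteq D$, and mean zero otherwise. Therefore
\[
\sum_{B\subseteq D}(1-p)^{|B|}E_D\sum_rp^r\Psi_B^r=E_DY .
\]
Multiply by $(-1)^{|A\setminus D|}$ and sum over $D\subseteq A$.
\end{proof}

\begin{lemma}\label{lem:coef}
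If $l+r\le j$, then $|\Psi^r|_l\lesssim1$.
\end{lemma}
\begin{proof}
For $r=0$ this is Lemma~\ref{lem:bessel} with $B=\emptyset$. We use induction on $l+r$ and, for fixed $l+r$, on $r$. Let $r\ge1$ and $|A|=l$. The coefficient of $p^r$ in \eqref{eq:tower} is
\[
\sum_{B\subseteq A}\sum_{s=0}^r(-1)^{r-s}\binom{|B|}{r-s}\Delta^B_{A\setminus B}\Psi_B^s=0 .
\]
The term with $B=A$ and $s=r$ is $E_A\Psi_A^r$. All other terms have $|B|+s<l+r$. Lemma~\ref{lem:bessel} and the induction hypothesis give $\sum_{|A|=l}\|E_A\Psi_A^r\|^2\lesssim1$.

For $i\notin A$, the function $\Psi_A^r-\Psi^{r-1}_{A\cup\{i\}}$ does not depend on $w_i$. By \eqref{eq:AT2} and the induction on $r$,
\[
\sum_{|A|=l}\|\Psi_A^r-E_A\Psi_A^r\|^2\le\kappa(l+1)\,|\Psi^{r-1}|_{l+1}^2\lesssim1 .
\]
Adding the two bounds proves the lemma.
\end{proof}

We now prove the theorem. The coefficient family of $f_j$ is $G_A=\sum_{r\le j-|A|}p^r\Psi_A^r$, which vanishes for $|A|>j$. By Lemma~\ref{lem:coef}, $|G|_l\lesssim1$ for every $l$. So \eqref{eq:parseval} gives $\|f_j\|\lesssim1$, and hence $\|f-f_j\|\lesssim1$. This proves the theorem when $p\ge(2\kappa)^{-C}$, for any $C$ depending only on $j$. We may therefore assume that $p$ is below such a threshold, and in particular that $p\le1/2$.

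Let $g=f-f_j$. Its coefficient family is $F_A=\sum_{r>j-|A|}p^r\Psi_A^r$. For $|A|=l\le j$, set
\begin{equation}\label{eq:defect}
Q_A=\sum_{B\subseteq A}(1-p)^{|B|}\Delta^B_{A\setminus B}F_B
=\psi_A-\sum_{B\subseteq A}(1-p)^{|B|}\Delta^B_{A\setminus B}G_B ,
\end{equation}
where the second equality is \eqref{eq:tower}. The first expression shows that $Q_A$, as a polynomial in $p$, is divisible by $p^{j+1-l}$. The second shows that it has degree at most $j$. By Lemmas~\ref{lem:bessel} and~\ref{lem:coef}, the second expression also shows that each coefficient of this polynomial, viewed as a family indexed by $A$, has $|\cdot|_l\lesssim1$. Therefore
\[
|Q|_l\lesssim p^{j+1-l}.
\]

The term $B=A$ in the first expression of \eqref{eq:defect} is $(1-p)^lE_AF_A$. Solve for it, bound the other terms by Lemma~\ref{lem:bessel}, and combine with \eqref{eq:fluct}. This gives
\[
|F|_l\lesssim p\,|F|_{l+1}+\sum_{b<l}|F|_b+p^{j+1-l},\qquad0\le l\le j .
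\]
Put $n_l=|F|_l+p^{j+1-l}$ for $0\le l\le j+1$. For some $\Lambda$ with $1\le\Lambda\lesssim1$, we then have
\[
n_l\le\Lambda\Big(p\,n_{l+1}+\sum_{b<l}n_b\Big),\qquad0\le l\le j .
\]
We may assume $p\le1/(8\Lambda^2)$. We claim that $n_l\le2\Lambda p\,n_{l+1}$ for all $l\le j$. If this holds for the indices below $l$, then $\Lambda\sum_{b<l}n_b\le4\Lambda^2p\,n_l\le n_l/2$, which gives the claim for $l$.

By \eqref{eq:parseval}, $n_{j+1}\lesssim1+p^{-(j+1)/2}\|g\|$. Iterating the claim yields
\[
p^l\,|F|_l\lesssim p^{j+1}+p^{(j+1)/2}\|g\|,\qquad0\le l\le j .
\]
Finally, $g$ is a function of $(S,w_S)$, so $\E[gf]=\E[gY]$. Hence
\begin{align*}
\|g\|^2=\E[g\,(Y-f_j)]&=\E[F_\emptyset Y]-\sum_{|A|\le j}\big(p(1-p)\big)^{|A|}\,\E[F_AG_A]\\
&\lesssim\sum_{l\le j}p^l|F|_l\lesssim p^{j+1}+p^{(j+1)/2}\|g\| .
\end{align*}
It follows that $\|g\|\lesssim p^{(j+1)/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:up}}\label{app:up}

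Constants here depend only on $j$ and $\sigma$. We use two facts about log-concave laws. First, a real log-concave variable $X$ satisfies $\PP(|X|>t\|X\|)\le Ce^{-ct}$. Second, a log-concave vector $u$ in $\RR^d$, $d\ge2$, satisfies
\begin{equation}\label{eq:kls}
\Var H(u)\le C\log d\cdot\|\Cov(u)\|_{\rm op}\,\E|\nabla H(u)|^2
\end{equation}
for every locally Lipschitz $H$ \citep{klartag}.

\noindent{\bf Truncation.}
Put $s^2=\sigma^2/2$. Write $\varepsilon=\varepsilon'+\xi$ with independent Gaussian vectors $\varepsilon'$ and $\xi\sim\mathcal N(0,s^2I_d)$. Let $u=z+\varepsilon'$, so that $w=u+\xi$. The vector $(Y,u)$ is log-concave. For large $C_1$, the event
\[
\mathcal E=\big\{|Y|\le L,\ \max_i|u_i|\le L,\ \max_i|w_i|\le2L\big\}
\]
fails with probability at most $(dKT)^{-4}$. In the \emph{truncated model}, every arm is drawn conditionally on $\mathcal E$.

Couple the two models by redrawing the arms for which $\mathcal E$ fails. All $KT$ arms agree except with probability $(dKT)^{-3}$. In both models $\E\max_aY_{a,t}^2\le4K$. By Cauchy--Schwarz, the expected total reward of any policy differs between the models by at most $4/d$. The same holds for the rewards of the two oracles, since each is the best policy in its own model. So the regrets differ by at most $8/d\le8\sqrt p$, which both claimed bounds absorb.

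From now on $f$, $f_j$ and $E_A$ refer to the truncated model. Given $w_B$, the law of $(Y,u)$ has a density, with respect to its original law, proportional to
\begin{equation}\label{eq:weight}
\mathbf 1\big\{|Y|\le L,\ \max_i|u_i|\le L\big\}\;e^{-|w_B-u_B|^2/(2s^2)}\prod_{i\notin B}\PP_\xi\big(|u_i+\xi_i|\le2L\big).
\end{equation}

\begin{lemma}\label{lem:AT}
In the truncated model, $w$ tensorizes to order $j$ with constant $\kappa\le CL^5$.
\end{lemma}
\begin{proof}
Fix $|B|\le j$ and $w_B\in[-2L,2L]^B$. The weight \eqref{eq:weight} is log-concave and at most $1$. Its integral is at least $\frac12e^{-9jL^2/(2s^2)}$. So the conditional law of $u$ is log-concave, and its density with respect to the original law is at most $e^{CL^2}$. For a unit vector $e$, it follows that
\[
\PP(|e^\top u|>t\mid w_B)\le\min\{1,Ce^{CL^2-ct}\}.
\]
Hence $\Cov(u\mid w_B)\preceq CL^4I_d$. By \eqref{eq:kls}, the conditional law of $u$ has Poincar\'e constant at most $CL^5$.

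Let $F$ be a bounded function of $w$. Put $H(u)=\E[F\mid u,w_B]$ and $V_i=\Var(F\mid u,w_{[d]\setminus\{i\}})$. Given $u$, the $w_i$ are independent, with laws $\mathcal N(u_i,s^2)$ restricted to $[-2L,2L]$. Their variances are at most $s^2$. The Efron--Stein inequality gives
\[
\Var(F\mid u,w_B)\le\sum_{i\notin B}\E[V_i\mid u,w_B].
\]
The function $H$ does not depend on $u_B$. For $i\notin B$,
\[
\partial_iH=s^{-2}\,\E\big[\Cov(F,w_i\mid u,w_{[d]\setminus\{i\}})\bigm| u,w_B\big],
\quad\text{so}\quad(\partial_iH)^2\le s^{-2}\,\E[V_i\mid u,w_B].
\]
The law of total variance and the Poincar\'e inequality now give
\[
\|F-E_BF\|^2\le(1+CL^5s^{-2})\sum_{i\notin B}\E V_i .
\]
Finally, $\E V_i\le\|F-E_{[d]\setminus\{i\}}F\|^2$, because further conditioning can only reduce the expected variance. The inequality extends to square-integrable $F$ by density.
\end{proof}

\begin{lemma}\label{lem:poly}
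There is $\beta\in\RR^q$ with $\lambda|\beta|^2\le1$ and $|f_j(x)-\beta^\top\phi(x)|\le1/(KT)$ almost surely.
\end{lemma}
\begin{proof}
Let $|A|\le j$. By \eqref{eq:weight}, there is a finite positive measure $\nu$, supported on $\{|Y|\le L,\max_i|u_i|\le L\}$, such that
\[
E_AY=\frac{\int Ye^{w_A^\top u_A/s^2}\,d\nu}{\int e^{w_A^\top u_A/s^2}\,d\nu}.
\]
Allow $w_A$ to be complex, with $|\mathrm{Im}\,w_i|\le s^2/(jL)$ for each $i$. The imaginary part of the exponent then has modulus at most $1$. Since $\cos1>1/2$, the ratio is analytic there and has modulus at most $2L$.

In the variables $w_i/(2L)$, this region contains the product of Bernstein ellipses with parameter $1+h$, where $h=s^2/(2jL^2)$. By Cauchy's estimate, the coefficient of $\prod_iP_{r_i}$ in the Chebyshev series of $E_AY$ is at most $2^{j+1}L(1+h)^{-\sum_ir_i}$ in absolute value. Dropping the terms with some $r_i>M$ causes a uniform error of at most $CLh^{-j}e^{-hM/2}$.

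By \eqref{eq:fj}, $f_j$ is a signed sum of at most $(2d+2)^j$ terms $(\prod_{i\in U}m_i)E_AY$ with $A\subseteq U$ and $|U|\le j$. Each truncated term is a linear combination of entries of $\phi$, where we take $r_i=0$ for $i\in U\setminus A$. The total error is at most $1/(KT)$ for large $C_2$. The absolute values of the coefficients sum to at most $e^{CL}$, so $\lambda|\beta|^2\le1$ for large $C_3$.
\end{proof}

\noindent{\bf Regret.}
Let $\widetilde f=\beta^\top\phi$. Theorem~\ref{thm:exp} and Lemmas~\ref{lem:AT} and~\ref{lem:poly} give
\[
KT\,\|f-\widetilde f\|^2=\tilde O(1+KTp^{j+1}).
\]
Since $|\phi|^2\le q$, the guarantee of the Vovk--Azoury--Warmuth forecaster \citep[Theorem 11.8]{cbl} states that, for every sequence of features and rewards,
\[
\sum_t(\widehat y_{a_t,t}-y_t)^2-\sum_t\big(\widetilde f(x_{a_t,t})-y_t\big)^2\le\lambda|\beta|^2+q\log(1+T/\lambda)\max_ty_t^2 .
\]
We have $\E\max_ty_t^2\le CL^2$. The mean of $y_t$, given the past, the current observations and $a_t$, is $f(x_{a_t,t})$. Take expectations, and bound the approximation error at the selected arm by the sum over all arms. This gives
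\begin{equation}\label{eq:sq}
\E\sum_t\big(\widehat y_{a_t,t}-f(x_{a_t,t})\big)^2\le\tilde O(q)+KT\|f-\widetilde f\|^2=\tilde O(d^{\,j}+KTp^{j+1}).
\end{equation}

The remaining step is the argument of \citet{foster}. Fix a round and drop the index $t$. Write $\mu_a=f(x_a)$, let $\star$ be the oracle's arm, and put $W=\sum_a\pi_a(\widehat y_a-\mu_a)^2$. Then
\[
\sum_a\pi_a(\mu_\star-\mu_a)=\sum_a\pi_a(\widehat y_b-\widehat y_a)+\sum_a\pi_a(\widehat y_a-\mu_a)+(\mu_\star-\widehat y_\star)-(\widehat y_b-\widehat y_\star).
\]
The first term is at most $(K-1)/\gamma$. The second is at most $1/\gamma+\gamma W/4$. The third is at most $1/(\gamma\pi_\star)+\gamma W/4$, and $1/\pi_\star\le K+\gamma(\widehat y_b-\widehat y_\star)$. So the sum is at most $2K/\gamma+\gamma W/2$. With \eqref{eq:sq} and our choice of $\gamma$,
\[
R(T)\le\frac{2KT}\gamma+\gamma\,\tilde O(d^{\,j}+KTp^{j+1})=\tilde O\Big(\sqrt{Kd^{\,j}T}+KTp^{(j+1)/2}\Big).
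\]
For the last claim of the theorem, note that $f_0$ is constant. The regret of any policy in one round is at most $2\,\E\max_a|f(x_a)-f_0|\le2\sqrt K\|f-f_0\|$. This is $\tilde O(\sqrt{Kp})$ by Theorem~\ref{thm:exp} and Lemma~\ref{lem:AT}. \qed

\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}

Constants here depend only on $k$. Let $n=\lfloor(d-1)/k\rfloor\ge d/(2k)$ and $N=n^k$. Let $v\sim\mathcal N(0,I_{d-1}/2)$, and arrange $kn$ of its coordinates in blocks $v^1,\dots,v^k\in\RR^n$. For a sign tensor $\omega\in\{\pm1\}^{[n]^k}$, viewed as a multilinear form, put
\[
g_\omega(v)=N^{-1/2}\,\omega[\sin v^1,\dots,\sin v^k],
\]
where the sine acts entrywise. Given $v$, let $\zeta$ have density
\[
1+\rho\,\sin\zeta\,\tanh g_\omega(v)
\]
with respect to $\mathcal N(0,1)$. The instance $\omega$ has $z=(\tau\zeta,v)$, $\theta^\star=e_1$, $\Sigma_n=I_d$ and standard Gaussian reward noise. The scale $\tau\in(0,1/2]$ is chosen at the end. We set
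\[
\rho=c_0\min\Big\{1,\sqrt{N/(K^3Tp^k)}\Big\}
\]
for a small constant $c_0\le1/2$. Then $\rho p^{k/2}\ge c\delta$. We take the constant $C$ in the theorem large enough that $c_0^2N\ge K^2$.

Let $\Omega$ be the set of $\omega$ with $|\omega[e^1,\dots,e^k]|\le C'\sqrt n$ for all unit vectors $e^1,\dots,e^k$. Take a $1/(2k)$-net of the unit sphere of size at most $(4k+1)^n$. The supremum of the form is at most twice its maximum over the net. Hoeffding's inequality and a union bound show that $\Omega$ contains at least $99\%$ of all sign tensors when $C'$ is large. We draw $\omega$ uniformly from $\Omega$ and bound the average regret from below.

\begin{lemma}
For small $c_0$ and every $\omega\in\Omega$, the law of $z$ is strongly log-concave and satisfies the assumptions of Section~\ref{sec:prob}.
\end{lemma}
\begin{proof}
Consider a first or second derivative of $g_\omega$ in a unit direction. It is a sum of at most $k^2$ values of $N^{-1/2}\omega$. In each of them, all arguments have norm at most $\sqrt n$, and at least one has norm at most $1$. So the gradient and the Hessian of $g_\omega$ are bounded by a constant. The Hessian of $\log(1+\rho\sin\zeta\tanh g_\omega(v))$ then has norm at most $C\rho\le1/2$.

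The negative log-density of $(\zeta,v)$ thus has Hessian at least $\mathrm{diag}(\frac12,\frac32I_{d-1})$. As $\tau\le1/2$, that of $z$ has Hessian at least $I_d$. The Brascamp--Lieb inequality gives $\Cov(z)\preceq I_d$. Also $|\E z|\le\tau\rho\le1$.
\end{proof}

Let $o$ consist of coordinates $2,\dots,d$ of $x$. Its law does not depend on $\omega$. Define $H_\omega(o)=\E[\tanh g_\omega(v)\mid o]$ for every sign tensor $\omega$. Given $(\omega,o)$, the variable $\zeta$ has density
\begin{equation}\label{eq:cond}
1+\rho H_\omega(o)\sin\zeta
\end{equation}
with respect to $\mathcal N(0,1)$.

Suppose that a function $h(v)$ changes sign whenever one block is negated. Then $\E[h\mid v_A]=0$ for $|A|<k$, because $A$ misses a block. Since $o$ is a noisy version of the unmasked part of $v$, Proposition~\ref{prop:ind} gives $\|\E[h\mid o]\|\le p^{k/2}\|h\|$. We apply this to $\tanh g_\omega$ and to $\tanh g_\omega-\tanh g_{\omega'}$. The products of sines in $g_\omega$ are orthogonal, and $\tanh$ is $1$-Lipschitz. With $\mathrm{dist}$ denoting Hamming distance, we obtain for all sign tensors
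\begin{equation}\label{eq:H}
\E H_\omega(o)=0,\qquad\|H_\omega\|^2\le p^k,\qquad\|H_\omega-H_{\omega'}\|^2\le4p^k\,\frac{\mathrm{dist}(\omega,\omega')}N .
\end{equation}

The next lemma bounds the gain of the oracle. Fix a round $t$ and drop it from the notation.

\begin{lemma}\label{lem:oracle}
On average over $\omega\in\Omega$, we have $\E\max_aH_\omega(o_a)\ge c_1p^{k/2}$, where $c_1>0$ does not depend on $c_0$.
\end{lemma}
\begin{proof}
All expectations in this proof include $\omega$. Let $H=H_\omega(o)$ and $G=g_\omega(o)$, where the missing entries of $o$ equal zero. Since $\E[\sin o_i\mid v]=pe^{-1/2}\sin v_i$ and the entries of $o$ are independent given $v$,
\[
\E[HG]=(pe^{-1/2})^k\,\E[g_\omega(v)\tanh g_\omega(v)].
\]
Fix $v$. For a uniform sign tensor, $g_\omega(v)$ is a Rademacher sum with variance $V=\prod_{b}(|\sin v^b|^2/n)\le1$ and fourth moment at most $3V^2$. By the Paley--Zygmund inequality, $g_\omega(v)^2\ge V/2$ with probability at least $1/12$. This probability is at least $1/20$ after conditioning on $\Omega$. On this event $g_\omega\tanh g_\omega\ge cV$. As $\E V$ is a positive constant, $\E[HG]\ge cp^k$.

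The same fourth-moment bound, together with $pn\ge1/(2k)$, gives
\[
\E G^4\le4(p^2+p/n)^k\le Cp^{2k}.
\]
By H\"older's inequality, $\E[HG]\le(\E|H|)^{1/2}(\E H^2)^{1/4}(\E G^4)^{1/4}$. With \eqref{eq:H}, this yields $\E|H|\ge cp^{k/2}$. Given $\omega$, the variables $H_\omega(o_1)$ and $H_\omega(o_2)$ are independent and centered. Therefore
\[
\E\max_aH_\omega(o_a)\ge\tfrac12\E|H_\omega(o_1)-H_\omega(o_2)|\ge\tfrac12\E|H| .\qedhere
\]
\end{proof}

We now bound the gain of the agent. For arm $a$ in round $t$, let $\mathcal D_a$ collect the values $(o,\zeta)$ of all the other $KT-1$ arm--round pairs. The vector $o_a$ is independent of $(\omega,\mathcal D_a)$. Put $\overline H_a=\E[H_\omega(o_a)\mid\mathcal D_a,o_a]$.

\begin{lemma}\label{lem:agent}
We have $\E\max_a\overline H_a\le2\sqrt{c_0}\,p^{k/2}$.
\end{lemma}
\begin{proof}
By \eqref{eq:cond} and \eqref{eq:H}, the law of one pair $(o,\zeta)$ has $\chi^2$-divergence at most $\rho^2p^k$ from its law at $\rho=0$. So the mutual information between $\omega$ and $\mathcal D_a$ is at most $KT\rho^2p^k\le c_0^2N/K^2$. Let $\Pi$ be the law of $\omega$ given $\mathcal D_a$, and let $\Pi_0$ be the uniform law on all sign tensors. Then
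\[
\E\KL(\Pi\,\|\,\Pi_0)\le c_0^2N/K^2+\log(100/99)\le2c_0^2N/K^2 .
\]
By the transportation inequality of \citet{marton} for product measures, there is a coupling of $\omega\sim\Pi$ and $\omega'\sim\Pi_0$ whose expected Hamming distance is at most $\sqrt{N\KL(\Pi\|\Pi_0)/2}$. The average of this quantity over $\mathcal D_a$ is at most $c_0N/K$.

Since $H_{-\omega'}=-H_{\omega'}$, the mean of $H_{\omega'}$ under $\Pi_0$ is the zero function. Jensen's inequality and \eqref{eq:H} give $\E\overline H_a^{\,2}\le4c_0p^k/K$. The lemma follows from $\E\max_a\overline H_a\le(\sum_a\E\overline H_a^{\,2})^{1/2}$.
\end{proof}

Choose $c_0$ with $2\sqrt{c_0}\le c_1/2$. Lemmas~\ref{lem:oracle} and~\ref{lem:agent} give
\begin{equation}\label{eq:gap}
\rho\,\Big(\E\max_aH_\omega(o_a)-\E\max_a\overline H_a\Big)\ge c\delta .
\end{equation}

It remains to turn \eqref{eq:gap} into regret. Suppose that $\zeta$ has density $1+b\sin\zeta$ with respect to $\mathcal N(0,1)$, where $|b|\le1/2$. Let $J(b,x_1)$ be the conditional mean of $\tau\zeta$ given the first coordinate $x_1$ of $x$. If that coordinate is missing, then $J=\tau e^{-1/2}b$. Otherwise, put $\mu=\tau x_1/(1+\tau^2)$ and $\nu=1/(1+\tau^2)$. The posterior of $\zeta$ is $\mathcal N(\mu,\nu)$ reweighted by $1+b\sin\zeta$, so
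\[
J(b,x_1)=\tau\Big(\mu+\frac{b\,\nu e^{-\nu/2}\cos\mu}{1+b\,e^{-\nu/2}\sin\mu}\Big).
\]
In both cases,
\begin{equation}\label{eq:J}
|J(b,x_1)-\tau e^{-1/2}b|\le C\tau^2(1+|x_1|).
\end{equation}
By \eqref{eq:cond}, $f(x_a)=J(\rho H_\omega(o_a),(x_a)_1)$.

Let $\mathcal G_a$ be generated by $\mathcal D_a$, by $x_a$, by the first-coordinate masks and noises of all other arm--round pairs, by the reward noises, and by the agent's random seed. The choice $a_t$ is $\mathcal G_a$-measurable for every $a$. Since \eqref{eq:cond} is affine in $H_\omega$, we have $\E[Y_a\mid\mathcal G_a]=J(\rho\overline H_a,(x_a)_1)$. Let $\mathcal M$ be any event that belongs to every $\mathcal G_a$. Then
\[
\E[\mathbf 1_{\mathcal M}Y_{a_t}]=\sum_a\E\big[\mathbf 1_{\mathcal M}\mathbf 1\{a_t=a\}\,\E[Y_a\mid\mathcal G_a]\big]\le\E\Big[\mathbf 1_{\mathcal M}\max_aJ\big(\rho\overline H_a,(x_a)_1\big)\Big].
\]
If $\mathcal M$ is determined by the masks, the left side equals $\E[\mathbf 1_{\mathcal M}f(x_{a_t})]$. We use this in two ways.

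First, take $\tau=1/2$, and let $\mathcal M$ be the event that the first coordinate is missing for all $K$ arms in round $t$. It has probability $(1-p)^K$ and is independent of $\omega$ and of all pairs $(o,\zeta)$. The quantity $\max_af(x_a)-f(x_{a_t})$ is nonnegative, so we may restrict it to $\mathcal M$. By \eqref{eq:gap}, the expected regret in round $t$ is at least $c(1-p)^K\delta$.

Second, let $\mathcal M$ be the whole space. The variables $(x_a)_1$ are uniformly sub-Gaussian, so $\E\max_a(1+|(x_a)_1|)\le C\sqrt{\log K}$. By \eqref{eq:gap} and \eqref{eq:J}, the expected regret in round $t$ is at least $c\tau\delta-C\tau^2\sqrt{\log K}$. Taking $\tau$ to be a small multiple of $\delta/\sqrt{\log K}$ gives $c\delta^2/\sqrt{\log K}$.

Summing over $t$ proves both bounds. \qed

\end{document}
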